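# Identifiability of large evolutionary trees under all tame reversible models of molecular evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical inference of evolutionary trees relies on reversible Markov models in which part of the state of a site is hidden: its rate, its preferred residues, or a class that changes through time. Whether the tree can be recovered has been decided one model at a time, and usually only for generic parameters. For an unrestricted distribution of rates the answer is known to be negative. We prove one theorem for all reversible models that are *tame*, meaning that they have finitely many parameters and are definable in an o-minimal structure. Under any such model, every sufficiently large binary tree is identifiable together with its edge lengths, at all parameter values. This covers continuous and discretized Gamma rates, invariable sites, finite profile and codon mixtures, covarion models, and their combinations. With $M$ hidden states, it suffices that the tree contain a path through $20M^6$ internal vertices. Some long path is necessary: identifiability can fail on binary trees with $2^{c\sqrt M}$ taxa, and on non-binary trees with arbitrarily many.

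## 1. Introduction

Sites in a biological sequence do not all evolve alike, and phylogenetic models account for this with hidden variables. A site may have its own rate, its own rate matrix, or a class that switches along the tree as in a covarion model [18]. Each such device adds parameters that must be estimated along with the tree. If a change in these parameters can imitate a change in the tree, then no amount of data will reveal which tree is correct.

This can happen. Steel, Székely and Hendy [16] showed that when the distribution of rates is unrestricted, different trees can produce exactly the same distribution of data, however many taxa they relate. On the other hand, Allman, Ané and Rhodes [1] proved that the general time-reversible model with Gamma-distributed rates (GTR+Γ) is identifiable for generic parameters, and for all parameters in the case of DNA. They asked about invariable sites (+I), about discretized Gamma distributions, and about covarion models and general mixtures.

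Later work has treated these models separately. Wu and Susko [21] studied GTR+Γ through pairs of taxa. Chai and Housworth [5] completed an argument of Rogers [12] for GTR+Γ+I, apart from some exceptional parameters. Covarion models are generically identifiable when there are fewer classes than observable states [2, 3], and so are amino acid profile mixtures with fewer than 74 profiles [22]. Mixtures in which each class has its own edge parameters are generically identifiable on large trees [7, 11]. A generic result, however, need not pass to any submodel. Mossel and Roch [10] allow a non-parametric distribution of rates on large trees. They confine the edge lengths to a fixed interval bounded away from $0$ and $\infty$, and limit the mass of rates near $0$, and the number of taxa they need depends on these bounds.

These results leave open what separates the identifiable models from the example of [16]. We show that, on large binary trees, essentially nothing is needed beyond having finitely many parameters.

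We allow any stationary reversible Markov process, on any space of hidden states, of which only a letter is observed. A family of such processes is *tame* if its 4-taxon probabilities, as functions of the edge lengths and finitely many parameters, are definable in an o-minimal structure. It is enough that they be given by a formula built from arithmetic operations, exponentials and logarithms. Our main result is the following.

**Theorem 1.** *For every tame model there is a number $N$ with the following property. If a tree $T$ has a path through $N$ internal vertices then, for all parameter values, the joint distributions of quadruples of taxa determine $T$, its edge lengths, and the 2-taxon distribution of the process at every distance $x\ge0$. In particular, this holds for every binary tree with at least $2^N$ taxa.*

Here 'determine' is meant in the strongest sense. The competing parameters may consist of any process in the model and any tree, of any shape, on the same taxa. There is no exceptional set, and edges may be arbitrarily short or long.

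The number $N$ in Theorem 1 is not explicit. For finitely many hidden states we obtain a polynomial bound.

**Theorem 2.** *Consider the model consisting of all reversible processes with at most $M$ hidden states. If $T$ has a path through $20M^6$ internal vertices then, for all parameter values, the joint distribution of all the taxa determines $T$ and its edge lengths.*

For the two most common kinds of mixture, the remaining parameters can be recovered as well. As in [1], a GTR rate matrix has positive off-diagonal entries.

**Theorem 3.** *Fix the number $\kappa\ge2$ of letters.*

*(a) Let $\mathcal F$ be a family of rate distributions of mean $1$ whose Laplace transforms lie in a family definable in an o-minimal structure. There is a number $n_0$ such that on every tree with at least $n_0$ taxa, binary or not, the GTR+$\mathcal F$ model is identifiable for all parameters. That is, the tree, edge lengths, normalized rate matrix and rate distribution are all determined.*

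*(b) Consider mixtures of at most $m$ GTR classes, with distinct but otherwise arbitrary rate matrices and common edge lengths, together with a possibly empty class of invariable sites. Put $M=(m+1)\kappa$. If $T$ has positive edge lengths and a path through $20M^6$ internal vertices, then all parameters are identifiable, up to the order of the classes.*

Some restriction such as tameness is needed in Theorem 1, by [16]. We show that the long path is needed too. With 95 hidden states there are non-identifiable trees with any number of taxa, and with $O(h^2)$ hidden states there are non-identifiable binary trees with $2^h+3$ taxa. The path length required in Theorem 2 therefore lies between two powers of $M$. We also show that Theorem 1 cannot be strengthened to recover the whole process. There are arbitrarily large binary trees on which the tree is identifiable while the process is not.

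The proof compares two processes through the function that converts distances under one into distances under the other. This is the function used by Rogers [12] and examined in the appendix of [1]. Rather than study its shape, we show that a long path forces it to satisfy one of two functional equations, each of which has only the trivial solution. One equation comes from pairs of taxa. The other comes from quadruples, and handles the trees obeying a molecular clock, on which pairs are not enough to fix the edge lengths. (See [6, 15] for related failures of identifiability.) Finiteness theorems of tame geometry have been used for identification in other settings, notably by Sontag [14].

Section 2 defines the models and reduces the problem to a question about one function. Section 3 solves the two functional equations. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, respectively. Section 7 gives the examples of non-identifiability, and Section 8 lists some open problems.

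## 2. Preliminaries

### 2.1. The substitution model

Let $[\kappa]=\{1,\dots,\kappa\}$ be the set of observable letters. The parameters are as follows, with the conventions for trees taken from [1].

1. An unrooted tree $T$, whose leaves are labeled by the taxa and whose internal vertices have valence at least 3.

2. Edge lengths, positive on internal edges and non-negative on pendant edges, such that the distance $d(a,b)$ between distinct taxa is positive.

3. A *process*. This consists of a probability space $(\Omega,\pi)$ of hidden states, a measurable map from $\Omega$ to $[\kappa]$ giving the letter of each state, and a Markov transition function $(P_t)_{t\ge0}$ on $\Omega$. We assume that $(P_t)$ is a strongly continuous semigroup of self-adjoint operators on $L^2(\pi)$. Self-adjointness expresses reversibility.

A state is drawn from $\pi$ at any chosen root and is passed along each edge of length $t$ by $P_t$. We observe the letter $X_a$ at each taxon $a$. By reversibility, the choice of root has no effect.

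Let $f_j$ be the indicator of the states with letter $j$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. Two taxa at distance $x$ have joint distribution $C(x)=(\langle f_i,P_xf_j\rangle)_{i,j}$, and they agree with probability
$$L(x)=\operatorname{trace}C(x).$$
We measure edge lengths in expected changes of letter. That is, we require
$$L(x)=1-x+o(x)\qquad\text{as }x\downarrow0. \tag{1}$$
Any process whose letter changes at a finite positive mean rate satisfies (1) after time is rescaled.

On a quartet tree with pendant lengths $t_1,\dots,t_4$ and internal length $t_5$, the joint distribution is
$$q_{ijkl}(t)=\big\langle P_{t_1}f_i\cdot P_{t_2}f_j,\;P_{t_5}(P_{t_3}f_k\cdot P_{t_4}f_l)\big\rangle. \tag{2}$$

We use two standard facts about tree metrics [13, Chapter 7]. First, $d$ determines the tree and its edge lengths. Hence, for a given process, the distribution of any set of taxa depends only on their pairwise distances. Second, for any four taxa, two of the three sums
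$$d(a,b)+d(c,e),\qquad d(a,c)+d(b,e),\qquad d(a,e)+d(b,c)$$
are equal. We refer to this as the four-point condition.

**Lemma 1.** *For any process:*

*(i) $L(x)=\int e^{-\lambda x}\,d\sigma(\lambda)$ for a probability measure $\sigma$ on $[0,\infty)$ of mean $1$. In particular, $L$ is analytic on $(0,\infty)$, with $L'<0$.*

*(ii) The functions (2) are continuous on $[0,\infty)^5$ and analytic on $(0,\infty)^5$.*

*Proof.* For (i), let $\sigma$ be the sum of the spectral measures of the $f_j$ for the negative of the generator. Its mass is $\sum_j\|f_j\|^2=1$. Its mean is 1 by (1) and monotone convergence.

For (ii), the functions $P_tf_j$ are bounded by 1 and depend continuously on $t$ in $L^2$. The same is then true of their products, and continuity follows. A theorem of Stein [17, Chapter III, Theorem 1] states that a symmetric Markov semigroup extends holomorphically, as operators on $L^p$ with $1<p<\infty$, to the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$. Apply it with $p=4$ on the pendant edges and $p=2$ on the internal edge. Since multiplication $L^4\times L^4\to L^2$ is bounded and bilinear, (2) is analytic. ∎

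### 2.2. Tame models

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$, called *definable* sets. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and contains no subsets of $\mathbb R$ other than finite unions of points and intervals. A function is definable if its graph is. We need two theorems.

- *Wilkie's theorem* [20]. There is an o-minimal structure in which the real exponential function is definable.
- *Uniform finiteness* [19, Chapter 3]. If $Z\subset\mathbb R^m\times\mathbb R$ is definable, then there is a number $s$ such that every fiber $\{x:(\theta,x)\in Z\}$ either contains an interval or has at most $s$ points.

**Definition 1.** A *model* is a set of processes on $[\kappa]$. It is *tame* if it is contained in a family indexed by a set $\Theta\subset\mathbb R^m$ for which the map $(\theta,t)\mapsto q^\theta(t)$ on $\Theta\times[0,\infty)^5$ is definable in some o-minimal structure.

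Every submodel of a tame model is tame, however it is parameterized.

Write $\widehat\mu(x)=\int e^{-rx}\,d\mu(r)$ for the Laplace transform of a rate distribution $\mu$. Consider a reversible chain on at most $M$ states, with spectral decomposition $e^{tQ}=\sum_ke^{-\lambda_kt}E_k$, run at a random rate with distribution $\mu$. This is a process whose hidden state includes the rate. Each probability (2) is a finite sum of terms of the form
$$(\text{a polynomial in the entries of }\pi\text{ and the }E_k)\cdot\widehat\mu(\lambda_{k_1}t_1+\dots+\lambda_{k_5}t_5).$$
The constraints on $\pi$, the $E_k$ and the $\lambda_k$ are semialgebraic. These processes therefore form a tame model whenever $\widehat\mu$ ranges over a definable family, and so do mixtures of a bounded number of them.

By Wilkie's theorem, this applies to Gamma distributions, for which $\widehat\mu(x)=\exp(-\alpha\log(1+x/\alpha))$. It also applies to inverse Gaussian distributions, to point masses, and to mixtures of a bounded number of any of these. Thus GTR+Γ+I and its discretized versions are tame. So are reversible covarion models and finite mixtures of profiles or of reversible codon models, with or without Gamma rates.

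### 2.3. Reduction to a function of one variable

Throughout Sections 3–6 we compare two choices of parameters on the same taxa that give the same distribution to every quadruple. Objects belonging to the second choice carry a tilde.

Let $x^*=\sup\{x:L(x)>\widetilde L(\infty)\}\in(0,\infty]$, and define
$$\phi=\widetilde L^{-1}\circ L\quad\text{on }[0,x^*).$$
By Lemma 1, $\phi$ is continuous and strictly increasing, and is analytic on $(0,x^*)$. By (1), $\phi(x)/x\to1$ as $x\downarrow0$. If $x^*$ is finite, then $\phi(x)\to\infty$ as $x\uparrow x^*$.

Any two taxa agree with the same probability under both choices. So $d(a,b)<x^*$, and
$$\widetilde d(a,b)=\phi(d(a,b)). \tag{3}$$
To prove that the trees and edge lengths coincide, it is therefore enough to prove that $\phi$ is the identity.

## 3. Analytic arguments

For $0<h<x^*$ and $\gamma\in\mathbb R$, put
$$S_{h,\gamma}(x)=\phi(x+h)-\phi(x)-\gamma,\qquad 0<x<x^*-h.$$

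**Lemma 2.** *If some $S_{h,\gamma}$ vanishes identically, then $\phi$ is the identity.*

*Proof.* If $x^*$ were finite, $S_{h,\gamma}(x)$ would tend to infinity as $x\uparrow x^*-h$. So $x^*=\infty$. By continuity $\gamma=\phi(h)>0$, and $\phi(jh)=j\gamma$ for all integers $j\ge0$. Thus
$$\int(e^{-h\lambda})^j\,d\sigma(\lambda)=\int(e^{-\gamma\lambda})^j\,d\widetilde\sigma(\lambda),\qquad j=0,1,2,\dots.$$
A probability measure on $[0,1]$ is determined by its moments. Hence the law of $h\lambda$ under $\sigma$ is the law of $\gamma\lambda$ under $\widetilde\sigma$. Taking means gives $h=\gamma$. So $\sigma=\widetilde\sigma$ and $L=\widetilde L$. ∎

The second equation concerns quartets that obey a molecular clock. For $0<x\le y\le z$, consider taxa $a,b,c,e$ with
$$d(a,b)=x,\qquad d(a,c)=d(b,c)=y,\qquad d(a,e)=d(b,e)=d(c,e)=z. \tag{4}$$
They lie on the quartet $ab|ce$ with pendant lengths $x/2,\ x/2,\ y/2,\ z-y/2$ and internal length $(y-x)/2$. Let $F(x,y,z)$ be the expectation on this tree of
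$$\Phi=\mathbf 1\{X_b=X_c\}\,\big(\mathbf 1\{X_a=X_e\}-\mathbf 1\{X_b=X_e\}\big),$$
and put
$$G(x,y,z)=F(x,y,z)-\widetilde F(\phi(x),\phi(y),\phi(z)).$$
By Lemma 1, $G$ is analytic on the connected open set $\Delta=\{0<x<y<z<x^*\}$, and is continuous up to $x=y$.

The statistic $\Phi$ is chosen to detect a change of letter on the edge leading to $a$. This makes the derivative of $L$ visible, although $a$, $b$ and $c$ are all at the same distance from $e$.

**Lemma 3.** *If $G$ vanishes on $\Delta$, then $\phi$ is the identity.*

*Proof.* We first show that for any process and any fixed $z>0$,
$$F(2h,2h,z)=hL'(z)+o(h)\qquad\text{as }h\downarrow0. \tag{5}$$
When $x=y=2h$, the tree is a star. Its center $w$ is at distance $h$ from $a,b,c$ and at distance $z-h$ from $e$. Let $X_w$ be the letter at $w$, and put
$$\Psi=\mathbf 1\{X_a=X_e\}-\mathbf 1\{X_w=X_e\}.$$
Then $\mathbb E\Psi=L(z)-L(z-h)$.

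If $X_b=X_c=X_w$, then $\Phi=\Psi$. If $X_a=X_w$ and exactly one of $X_b,X_c$ differs from $X_w$, then $\Phi=\Psi=0$. Thus $\Phi=\Psi$ unless at least two of $X_a,X_b,X_c$ differ from $X_w$.

The event $X_a\ne X_b$ is contained in the union of the events $X_a\ne X_w$ and $X_b\ne X_w$. Inclusion–exclusion and (1) therefore give
$$\mathbb P(X_a\ne X_w,\ X_b\ne X_w)\le2(1-L(h))-(1-L(2h))=o(h).$$
The same bound holds for the other two pairs, and (5) follows.

Now suppose $G$ vanishes on $\Delta$, and fix $0<z<x^*$. By continuity, $G(2h,2h,z)=0$ for small $h$. Apply (5) to both processes. Since $\phi(2h)/2h\to1$, we obtain
$$L'(z)=\widetilde L'(\phi(z)).$$
But differentiating $L=\widetilde L\circ\phi$ gives $L'(z)=\widetilde L'(\phi(z))\,\phi'(z)$. As $\widetilde L'<0$, it follows that $\phi'=1$ throughout $(0,x^*)$. ∎

## 4. Identifiability for tame models

Say that a function on an interval has *zero bound* $s$ if it either vanishes identically or has at most $s$ zeros. A *section* of $G$ is a function of one variable obtained by fixing the other two and restricting to $\Delta$.

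**Lemma 4.** *Suppose $\phi$ is not the identity and every $S_{h,\gamma}$ has zero bound $s_1$. Let $\mathcal A$ and $\mathcal B$ be disjoint sets of taxa, with $|\mathcal A|=3$, such that*
$$d(a,e)=u_a+v_e\qquad(a\in\mathcal A,\ e\in\mathcal B).$$
*If the three numbers $u_a$ are distinct, then $v_e$ takes at most $3s_1$ values.*

*Proof.* Let $e\in\mathcal B$. By the four-point condition for $\widetilde d$, the members of $\mathcal A$ can be named $a,b,c$ so that $u_a>u_b$ and
$$\widetilde d(a,e)-\widetilde d(b,e)=\widetilde d(a,c)-\widetilde d(b,c).$$
By (3), $u_b+v_e$ is then a zero of $S_{h,\gamma}$, where $h=u_a-u_b$ and $\gamma=\widetilde d(a,c)-\widetilde d(b,c)$. Only three such functions arise as $e$ varies. By Lemma 2, each has at most $s_1$ zeros. ∎

We next fix notation for a path through internal vertices $w_1,\dots,w_N$ of $T$. Each $w_i$ has valence at least 3, so we may choose a taxon $a_i$ in a branch that leaves the path at $w_i$. Let $p_1<\dots<p_N$ be the positions of the $w_i$ along the path, and put
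$$h_i=d(a_i,w_i),\qquad u_i=h_i-p_i,\qquad v_i=h_i+p_i.$$
Then
$$d(a_i,a_j)=u_i+v_j\qquad\text{for }i<j. \tag{6}$$

A *comb of length $k$* is a sequence of taxa $b_0,\dots,b_k$ for which there are numbers $x_1<\dots<x_k$ with
$$d(b_i,b_j)=x_j\qquad\text{for all }i<j.$$
By (3), a comb in $T$ is also a comb in $\widetilde T$, with distances $\phi(x_j)$.

Since $v_i-u_i=2p_i$ is strictly increasing, taxa $a_i$ that share a value of $u_i$ form a comb. So do taxa that share a value of $v_i$, taken in reverse order. Consequently,
$$\text{if $T$ has no comb of length $k$, then each value of $u_i$ or of $v_i$ occurs at most $k$ times.} \tag{7}$$

**Proposition 1.** *Suppose every $S_{h,\gamma}$ has zero bound $s_1$, and every section of $G$ has zero bound $s_2$. If $T$ has a path through $(3s_1+2)(3s_2+3)+2$ internal vertices, then $\phi$ is the identity.*

*Proof.* Let $k=3s_2+3$.

Suppose first that $T$ has a comb of length $k$. For $1\le i<j<l\le k$, the taxa $b_0,b_i,b_j,b_l$ have distances of the form (4) in both trees. Their distribution is the same under both choices of parameters, so $G(x_i,x_j,x_l)=0$.

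Divide the numbers $x_j$ into three consecutive blocks $I_1,I_2,I_3$, each of size $s_2+1$, and apply the zero bound three times.

- For $y\in I_2$ and $z\in I_3$, the section $G(\cdot,y,z)$ vanishes on $I_1$, and hence identically.
- For $x<\min I_2$ and $z\in I_3$, the section $G(x,\cdot,z)$ therefore vanishes on $I_2$, and hence identically.
- For $x<y<\min I_2$, the section $G(x,y,\cdot)$ therefore vanishes on $I_3$, and hence identically.

So $G$ vanishes on a non-empty open subset of $\Delta$, and by analyticity on all of $\Delta$. Lemma 3 shows that $\phi$ is the identity.

Suppose next that $T$ has no comb of length $k$. By (7), three of the first $2k+1$ taxa $a_i$ have distinct values of $u_i$. The remaining $3s_1k+1$ taxa have more than $3s_1$ values of $v_i$. By (6) and Lemma 4, $\phi$ is the identity. ∎

*Proof of Theorem 1.* The functions $C$, $L$ and $F$ are obtained from (2) by linear operations, so they are definable jointly in $\theta$ and their arguments. The graph of $\phi$ is given by $L_\theta(x)=L_{\widetilde\theta}(y)$, so $\phi$ is definable jointly in $(\theta,\widetilde\theta,x)$.

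It follows that the functions $S_{h,\gamma}$, the sections of $G$, and the entries of $C-\widetilde C$ on $(0,\infty)$ form finitely many definable families. Each member is analytic on an open interval, so it vanishes identically if its zero set contains an interval. By uniform finiteness, all of them have a common zero bound $s$ that depends only on the model.

Put $N=(3s+2)(3s+3)+2$. By Proposition 1, $\phi$ is the identity. So $\widetilde d=d$, and the trees and edge lengths agree.

Now $C$ and $\widetilde C$ agree at every distance between two taxa. By (6), the ordered pairs $(d(a_1,a_i),d(a_i,a_N))$ for $1<i<N$ are distinct. So there are at least $\sqrt{N-2}>s$ distinct distances, and $C=\widetilde C$.

Finally, root a binary tree at a leaf. If no path passes through $N$ internal vertices, the tree has at most $2^{N-1}+1<2^N$ taxa. ∎

## 5. Identifiability with finitely many hidden states

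Suppose now that both processes have at most $M$ hidden states, and that they give the same joint distribution to all the taxa. By (1), $M\ge2$. States of probability zero may be discarded, and $P_t=e^{tQ}$ for a rate matrix $Q$.

We will first show that a long path forces $\phi$ to have a very simple form. For such $\phi$ the zero bounds in Proposition 1 are easy to compute. We repeatedly use the classical consequence of Rolle's theorem that a linear combination of $K$ real exponential functions has zero bound $K-1$.

Let $0=\lambda_0<\lambda_1<\dots<\lambda_m$ be the points of the support of $\sigma$, so that $1\le m<M$. Let $E_k$ be the orthogonal projection onto the eigenspace of $Q$ for $-\lambda_k$. Then
$$L(x)=\sum_{k=0}^mc_ke^{-\lambda_kx},\qquad c_k=\sum_j\|E_kf_j\|^2>0,\qquad f_j=\sum_{k=0}^mE_kf_j.$$
Let $\mathcal E$ be the span of the functions $e^{-\lambda_kx}$, $0\le k\le m$, and define $\widetilde{\mathcal E}$ likewise.

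### 5.1. Conditional probabilities along a path

For each letter $j$, define the matrix
$$K_j(p,h)=e^{-pQ}\operatorname{diag}(e^{hQ}f_j)\,e^{pQ}.$$
Suppose taxa $a_1,a_2,\dots$ are attached to a path at points $w_1,w_2,\dots$, with positions $p_1<p_2<\cdots$ and with $d(a_i,w_i)=h_i$. The probability of seeing letters $j_1,\dots,j_i$ at $a_1,\dots,a_i$, as a function of the hidden state at $w_i$, is the vector
$$e^{p_iQ}\,K_{j_i}(p_i,h_i)\cdots K_{j_1}(p_1,h_1)\mathbf 1. \tag{8}$$
Put
$$W_0=\mathbb R\mathbf 1,\qquad W_i=\sum_jK_j(p_i,h_i)\,W_{i-1}.$$
By (8), the conditional expectations of functions of $X_{a_1},\dots,X_{a_i}$, given the state at $w_i$, are exactly the vectors $e^{p_iQ}g$ with $g\in W_i$.

Since $\sum_jK_j(p,h)=I$, we have $W_{i-1}\subset W_i$. When equality holds, this space is invariant under every $K_j(p_i,h_i)$. Dimension arguments of this kind are familiar from the theory of functions of Markov chains [4].

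**Lemma 5.** *Suppose $h_i=p_i$ for $1\le i\le r$, where $r=M^4$. Then $W_r$ contains every $E_kf_j$.*

*Proof.* The dimension of $W_i$ increases at most $M-1$ times. The other steps form at most $M$ runs, and one of these runs has length at least $M^3$. So some $W=W_i$ is invariant under all $K_j(h,h)$ for $M^3$ distinct values of $h$.

For $g\in W$ and a linear form $\ell$ vanishing on $W$, the function $h\mapsto\ell(K_j(h,h)g)$ is a combination of at most $M^3$ exponentials. It therefore vanishes identically. Hence $W$ is invariant under $K_j(h,h)$ for every $h$.

For small $h>0$, the vector $f_j$ is the indicator of the set where $e^{hQ}f_j>1/2$. By interpolation, $\operatorname{diag}(f_j)$ is a polynomial in $\operatorname{diag}(e^{hQ}f_j)$. So $K_j(h,0)$ is a polynomial in $K_j(h,h)$, and
$$\sum_ke^{\lambda_kh}E_kf_j=K_j(h,0)\mathbf 1\in W$$
for all small $h>0$. The exponentials are linearly independent, so each $E_kf_j$ lies in $W$. ∎

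### 5.2. The form of $\phi$

**Lemma 6.** *If $T$ has a path through $9M^6$ internal vertices, then there is a set $D\subset(0,x^*)$ of $2M^2$ points such that $\mathcal E$ and $\widetilde{\mathcal E}\circ\phi$ restrict to the same space of functions on $D$.*

*Proof.* Let $r=M^4$ and $k_0=r+2M^2$. We consider two cases.

**Case A: $T$ has a comb $b_0,\dots,b_{k_0}$.** Measure positions from $b_0$ along the path to $b_{k_0}$. For $1\le i\le r$, the taxon $b_i$ is attached at a point $w_i$ with $p_i=h_i=x_i/2$. For $l>r$, the taxon $b_l$ lies beyond $w_r$, at distance $x_l-p_r$ from it. Let $D=\{x_l:l>r\}$.

Fix $k$. By Lemma 5, there are functions $\Phi_j$ of the letters at $b_1,\dots,b_r$ whose conditional expectations at $w_r$ are $e^{p_rQ}E_kf_j$. For $l>r$,
$$\mathbb E\sum_j\Phi_j\mathbf 1\{X_{b_l}=j\}=\sum_j\langle E_kf_j,\,e^{x_lQ}f_j\rangle=c_ke^{-\lambda_kx_l}.$$
These taxa also form a comb in $\widetilde T$. Under the second choice of parameters, the same statistic therefore has expectation
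$$\sum_j\big\langle\widetilde g_j,\,e^{\phi(x_l)\widetilde Q}\widetilde f_j\big\rangle$$
for some vectors $\widetilde g_j$ that do not depend on $l$. This is the value at $\phi(x_l)$ of a fixed member of $\widetilde{\mathcal E}$. We have proved one inclusion, and exchanging the two choices of parameters proves the other.

**Case B: $T$ has no comb of length $k_0$.** Note that $(3M+4M^2)k_0\le9M^6$. By (7), we can choose a set $\mathcal A_0$ of $3M$ taxa $a_i$ with distinct $u_i$, followed along the path by a set $\mathcal B_0$ of $4M^2$ taxa with distinct $v_i$.

Make $\widetilde T$ binary by inserting edges of length zero. As in any binary tree, some edge has at least a third of $\mathcal A_0$ on each side. One of its sides contains a set $\mathcal B\subset\mathcal B_0$ of size $2M^2$. Choose $\mathcal A\subset\mathcal A_0$ of size $M$ on the other side.

In each tree, all paths from $\mathcal A$ to $\mathcal B$ pass through a common point. Fix $a_0\in\mathcal A$, and put $x_b=d(a_0,b)$ and $D=\{x_b:b\in\mathcal B\}$. There are then numbers $\delta_a$ and $\widetilde\delta_a$ such that
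$$d(a,b)=x_b+\delta_a,\qquad\widetilde d(a,b)=\phi(x_b)+\widetilde\delta_a\qquad(a\in\mathcal A,\ b\in\mathcal B).$$
The $x_b$ are distinct, as are the $\delta_a$. By (3), the $\widetilde\delta_a$ are distinct too. Equality of the agreement probabilities reads
$$\sum_kc_ke^{-\lambda_k\delta_a}\,e^{-\lambda_kx}=\sum_k\widetilde c_ke^{-\widetilde\lambda_k\widetilde\delta_a}\,e^{-\widetilde\lambda_k\phi(x)}\qquad(a\in\mathcal A,\ x\in D).$$
The matrices $(e^{-\lambda_k\delta_a})_{a,k}$ and $(e^{-\widetilde\lambda_k\widetilde\delta_a})_{a,k}$ have $M$ rows and at most $M$ columns. By the zero bound for exponential sums, they have full column rank. So, as $a$ varies, the left sides span $\mathcal E$ and the right sides span $\widetilde{\mathcal E}\circ\phi$. ∎

**Lemma 7.** *Under the hypothesis of Lemma 6, there are constants $\alpha$ and $\beta\ne0$ such that*
$$e^{-\widetilde\lambda_1\phi(x)}=\alpha+\beta e^{-\lambda_1x}\qquad(0<x<x^*). \tag{9}$$

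*Proof.* Restriction to $D$ is injective on both spaces in Lemma 6, so $\widetilde m=m$. For $1\le k\le m$, choose $g_k\in\widetilde{\mathcal E}$ with $g_k(\phi(x))=e^{-\lambda_kx}$ for $x\in D$.

The function $\lambda_1\log g_k-\lambda_k\log g_1$ vanishes on $\phi(D)$. Of the $2M^2-1$ gaps between consecutive points of $\phi(D)$, at most $2M-2$ contain a zero of $g_1g_k$. In each of the others, Rolle's theorem gives a zero of $\lambda_1g_1g_k'-\lambda_kg_1'g_k$. This function thus has at least $M^2$ zeros, and it is a combination of at most $M^2$ exponentials. Hence
$$\lambda_1g_1g_k'=\lambda_kg_1'g_k\quad\text{on }\mathbb R. \tag{10}$$

Let $\tau_k$ be the largest $\widetilde\lambda_i$ that occurs in $g_k$, so that $g_k'(y)/g_k(y)\to-\tau_k$ as $y\to-\infty$. By (10), $\tau_k=\lambda_k\tau_1/\lambda_1$. Also $\tau_1>0$, since $g_1$ is not constant. Thus $\tau_1<\dots<\tau_m$ are $m$ members of $\{\widetilde\lambda_1,\dots,\widetilde\lambda_m\}$, and so $\tau_1=\widetilde\lambda_1$. It follows that
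$$g_1(y)=\alpha'+\beta'e^{-\widetilde\lambda_1y},\qquad\beta'\ne0.$$

Let $J$ be the smallest interval containing $\phi(D)$. Since $g_1$ is monotone, it takes values in $(0,1)$ on $J$. Put $\psi=-\lambda_1^{-1}\log g_1$ on $J$. By (10) and the values at $\phi(D)$, we have $g_k=e^{-\lambda_k\psi}$ on $J$. Therefore
$$L\circ\psi=c_0+\sum_{k\ge1}c_kg_k\quad\text{on }J.$$
The right side belongs to $\widetilde{\mathcal E}$ and agrees with $\widetilde L$ on $\phi(D)$, so it equals $\widetilde L$. Thus $\psi=\phi^{-1}$ on $J$. This gives (9) on an interval, and analyticity gives it on $(0,x^*)$. ∎

*Proof of Theorem 2.* By Lemma 7, equation (9) holds. Write $\xi=e^{-\lambda_1x}$ and $\eta=\alpha+\beta\xi=e^{-\widetilde\lambda_1\phi(x)}$.

The equation $S_{h,\gamma}(x)=0$ becomes
$$\alpha+\beta e^{-\lambda_1h}\xi=e^{-\widetilde\lambda_1\gamma}(\alpha+\beta\xi).$$
This is linear in $\xi$, so we may take $s_1=1$.

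Each variable of $F$ enters at most three edge lengths. So in each variable, $F$ is a combination of at most $K=M^3$ exponentials, and the same is true of $\widetilde F$. Calling its variable $x$, a section of $G$ therefore has the form
$$H=\sum_{i=1}^KA_i\,\xi^{\gamma_i}+\sum_{i=1}^KB_i\,\eta^{\delta_i},$$
with real exponents and with the $\gamma_i$ distinct.

Let $\mathcal D=\prod_{i=1}^K(\xi\frac d{d\xi}-\gamma_i)$. A factor of $\mathcal D$ sends $H$ to $\xi^{\gamma_i+1}(\xi^{-\gamma_i}H)'$, so by Rolle's theorem it lowers the number of zeros by at most one. The operator $\mathcal D$ annihilates the first sum, and
$$\xi\frac d{d\xi}\eta^\delta=\delta\eta^\delta-\delta\alpha\eta^{\delta-1}.$$
So $\mathcal DH$ is a combination of at most $K(K+1)$ powers of $\eta$.

If $\mathcal DH$ is not identically zero, it has fewer than $K(K+1)$ zeros, and $H$ has fewer than $K^2+2K$. If $\mathcal DH$ is identically zero, then $H$ is a combination of the $\xi^{\gamma_i}$ and has zero bound $K-1$. Thus we may take $s_2=K^2+2K-1$.

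Since $K\ge8$,
$$(3s_1+2)(3s_2+3)+2=15(K^2+2K)+2\le20K^2=20M^6.$$
By Proposition 1, $\phi$ is the identity. ∎

## 6. Identifiability of the substitution parameters

*Proof of Theorem 3(a).* The model is tame by Section 2.2. In this proof $\pi$ denotes the distribution of letters, so $\pi=\widetilde\pi$. We have
$$C(x)=\operatorname{diag}(\pi)\,\widehat\mu(-xQ),$$
where $\widehat\mu$ is applied to the eigenvalues of $-xQ$.

If $C=\widetilde C$, then the derivative at $0$ gives $Q=\widetilde Q$, and any non-zero eigenvalue gives $\mu=\widetilde\mu$. Then (3) shows that the trees and edge lengths agree. So Theorem 1 settles the case in which $T$ has a path through $N$ internal vertices.

Let $s$ be a zero bound for the families in the proof of Theorem 1, and also for the definable family of functions $y\mapsto\widehat\mu(y)-\widehat{\widetilde\mu}(cy)$, $c>0$. Trees with no path through $N$ internal vertices and with bounded valence have boundedly many taxa. So for $n_0$ large enough, we may assume that $T$ has a vertex $w$ of valence at least $(3s+3)(2s+2)$. Choose one taxon in each branch at $w$.

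Suppose the distances of these taxa from $w$ take more than $3s+3$ values. Lemma 4, with $u$ and $v$ both the distance from $w$, shows that $\phi$ is the identity. There are also more than $s$ distinct distances between taxa, so $C=\widetilde C$, and we are done.

Otherwise, $2s+2$ of these taxa lie at a common distance $h$ from $w$, and necessarily $h>0$. By (3), they form a star in $\widetilde T$ as well, with common edge length $\widetilde h=\phi(2h)/2$. Now
$$\widehat\mu(-2hQ)=\widehat{\widetilde\mu}(-2\widetilde h\widetilde Q).$$
Both transforms are strictly decreasing, so $Q$ and $\widetilde Q$ have the same eigenspaces, as in [1, Section 3]. Let $g$ be a common non-constant eigenvector, with eigenvalues $-\lambda<0$ and $-\widetilde\lambda<0$. For $2j$ of the taxa in the star,
$$\mathbb E\big[g(X_1)\cdots g(X_{2j})\big]=\Big(\sum_i\pi_ig(i)^{2j}\Big)\,\widehat\mu(2j\lambda h),$$
and the factor in parentheses is positive.

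Put $c=\widetilde\lambda\widetilde h/(\lambda h)$. Taking $j=1,\dots,s+1$ gives $s+1$ zeros of $\widehat\mu(y)-\widehat{\widetilde\mu}(cy)$, so this function vanishes identically. Both distributions have mean 1, so $c=1$ and $\mu=\widetilde\mu$. The 2-taxon distributions now give $d(a,b)Q=\widetilde d(a,b)\widetilde Q$ for all $a,b$. The normalization yields $Q=\widetilde Q$ and $d=\widetilde d$. ∎

*Proof of Theorem 3(b).* By Theorem 2, the trees and edge lengths agree.

Form a block diagonal matrix $Q$ with one block for each distinct GTR matrix occurring in either mixture. Add a $1\times1$ zero block for each letter, to represent invariable sites. The resulting state set $\Omega$ has at most $2M$ elements. The two mixtures correspond to stationary vectors $\pi$ and $\widetilde\pi$ of $Q$, possibly with zero entries, and we must show that these are equal.

Construct the spaces $W_i\subset\mathbb R^\Omega$ of Section 5.1 along the path. By (8) and stationarity, $\pi-\widetilde\pi$ annihilates each $W_i$. It therefore suffices to show that some $W_i$ is all of $\mathbb R^\Omega$.

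The dimension increases fewer than $2M$ times, so $W_{i-1}=W_i=W_{i+1}$ for some $i<4M$. Call this space $W$. It is a module over the algebra generated by the matrices $K_j(p_i,h_i)$ and $K_j(p_{i+1},h_{i+1})$, $j\in[\kappa]$. The vectors supported on any one block also form a module.

Each block module is simple. This is clear for the $1\times1$ blocks. On a block with GTR matrix $R$, the matrix $e^{hR}$ is invertible, so the $K_j(p,h)$ span all matrices $e^{-pR}Ae^{pR}$ with $A$ diagonal. If $U$ is a submodule, then $e^{p_iR}U$ and $e^{p_{i+1}R}U$ are therefore both coordinate subspaces. Since $e^{(p_{i+1}-p_i)R}$ has positive entries, $U$ is zero or the whole block.

No two block modules are isomorphic. The $1\times1$ blocks are distinguished from one another by their letters, and from the rest by dimension. On the block of $R$, the joint eigenvalues of the commuting matrices $K_1(p_i,h_i),\dots,K_\kappa(p_i,h_i)$ are the rows of $B=e^{h_iR}$. By reversibility, $B$ is conjugate by a diagonal matrix to a symmetric positive definite matrix. So for every permutation $\rho$ other than the identity,
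$$\prod_jB_{\rho(j)j}<\prod_jB_{jj}.$$
The unordered rows thus determine $B$. Since $h_i>0$ and $R$ is diagonalizable with real eigenvalues, $B$ determines $R$.

A submodule of a direct sum of pairwise non-isomorphic simple modules is the sum of some of them. As $W$ contains $\mathbf 1$, it is all of $\mathbb R^\Omega$. ∎

## 7. Exceptional cases

Both examples below have two letters and use the following construction. Let $B$ be a symmetric positive definite matrix with $B\mathbf 1=\mathbf 1$, and let $\Pi$ be the orthogonal projection onto the constant vectors. For all large $\rho$,
$$Q=\log B-\rho(I-\Pi) \tag{11}$$
is a symmetric rate matrix with positive off-diagonal entries. It is reversible for the uniform distribution, and $e^Q$ acts as $e^{-\rho}B$ on vectors with sum zero. We ignore the normalization (1) during the constructions, since it is restored by rescaling each process and its edge lengths.

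### 7.1. Trees without a long path

**Proposition 2.** *For every integer $h\ge1$ there are two processes with $(h+4)(7h+12)$ hidden states and the following property. Let $T_0$ be any rooted tree of height at most $h$ in which each non-leaf vertex has at least two children. Form two trees by attaching the root of $T_0$ at the tip $a$ of the quartets $ab|ce$ and $ac|be$. For suitable positive edge lengths, the first process on the first tree and the second process on the second tree give the same joint distribution.*

*Proof.* We construct a one-parameter family of chains that all behave alike inside $T_0$, and then mix them.

Take states $0,1,\dots,h+3$, with one letter for state $0$ and the other letter for the rest. Let $\mathcal V_k$ be the algebra of vectors that are constant on $\{k+1,\dots,h+3\}$. Thus $\mathcal V_0$ consists of the functions of the letter.

Let $J$ be the symmetric tridiagonal stochastic matrix with entries $1/5$ next to the diagonal. It is positive definite by diagonal dominance, and $J\mathcal V_k\subset\mathcal V_{k+1}$. Put
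$$v=(0,\dots,0,2,-1,-1)^T,\qquad g=(1,0,\dots,0)^T-\tfrac1{h+4}\mathbf 1,\qquad B_\beta=J+\beta vv^T\quad(\beta>0).$$
The vector $v$ is orthogonal to $\mathcal V_h$, so $B_\beta=J$ on $\mathcal V_h$. The vectors $\mathbf 1,g,Jg,\dots,J^hg$ form a basis of $\mathcal V_h$, and $v^TJ^{h+1}g\ne0$. It follows that $B_\beta^kg=J^kg$ for $k\le h+1$. For $j\ge1$, the vector $B_\beta^{h+1+j}g$ is a polynomial in $\beta$ of degree $j$, whose leading coefficient is a non-zero multiple of $v$.

Define $Q_\beta$ from $B_\beta$ by (11), with a common value of $\rho$ to be chosen below. Give each edge of $T_0$ length 1. By induction on the height, the probability of any pattern at the leaves of $T_0$, as a function of the state at its root, lies in $\mathcal V_h$ and does not depend on $\beta$. Writing $Z$ for hidden states, the joint distribution on either tree is therefore one fixed linear function of the moments
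$$\mathbb E\Big[f(Z_a)\prod_{x\in S}g(Z_x)\Big],\qquad f\in\{\mathbf 1,g,Jg,\dots,J^hg\},\quad S\subset\{b,c,e\}. \tag{12}$$
The $h+4$ moments with exactly one non-constant factor are always zero. This leaves $K=7h+12$ moments, one of which is the constant 1.

Give the edges of the quartet leading to $a,b,c,e$ the lengths
$$h+2,\qquad h+1+(h+2),\qquad h+1+2(h+2),\qquad h+1+4(h+2),$$
and give its internal edge length $\delta$.

When $\delta=0$, condition on the state at the center. Each of the $K$ moments is then a power of $e^{-\rho}$ times a polynomial in $\beta$. The factor $f$ contributes degree $0,1,\dots,h+1$, in the order listed in (12). The taxa $b,c,e$ contribute degrees $h+2$, $2(h+2)$ and $4(h+2)$ when they belong to $S$. The leading terms do not cancel, since $\sum_zv_z^r\ne0$ for $r=2,3,4$. So the $K$ polynomials have distinct degrees and are linearly independent.

Choose $\beta_1,\dots,\beta_K>0$ at which the matrix of their values is invertible. Then choose $\rho$ so that every $Q_{\beta_i}$ is a rate matrix. Let $H(\delta)$ and $\widetilde H(\delta)$ be the $K\times K$ matrices whose $i$th columns are the moments of $Q_{\beta_i}$ on the two trees. They are continuous in $\delta$, and $H(0)=\widetilde H(0)$ is invertible.

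Let $\omega$ be the vector of equal weights $1/K$. For small $\delta>0$, the vector
$$\widetilde\omega=\widetilde H(\delta)^{-1}H(\delta)\,\omega$$
has positive entries. They sum to 1, because one of the moments is the constant 1. The mixtures of the $K$ chains with weights $\omega$ and $\widetilde\omega$ have the same moments (12) on their respective trees. None of these choices depended on $T_0$. ∎

Taking $h=1$ and $T_0$ a star, we find that with 95 hidden states no number of taxa ensures identifiability of the tree. Taking $T_0$ to be the complete binary tree of height $h$ gives non-identifiable binary trees with $2^h+3$ taxa, containing a path through $2h-1$ internal vertices.

Thus, for large $M$, the path length in Theorem 2 cannot be reduced below $c\sqrt M$, where $c>0$ is a constant. The number of taxa that ensures identifiability on all binary trees lies between $2^{c\sqrt M}$ and $2^{20M^6}$. For a caterpillar, that is, a binary tree whose internal vertices lie on one path, $20M^6+2$ taxa suffice.

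### 7.2. Identifiable trees with a non-identifiable process

**Proposition 3.** *There are two processes with 8 hidden states, and a number $t>0$, such that the processes give the same distribution on every caterpillar whose pendant edges all have length $t$, but different distributions on the 3-taxon tree whose edges all have length $2t$.*

*Proof.* We work with $t=1$ before normalization. Let the letter be given by the vector $Y$ below, and put
$$Y=(1,1,1,-1,-1,-1,1,-1)^T,\qquad U=(1,1,1,-1,-1,-1,-1,1)^T,$$
$$v=(2,-1,-1,0,0,0,0,0)^T.$$
Under the uniform distribution, $Y$ and $U$ have mean 0, and $\langle Y,U\rangle=1/2$.

Let $B_0$ send $Y$ to $U$ and $U$ to $4U-Y$, and let it fix the orthogonal complement of their span. On the basis $Y,U$, the form $\langle B_0\,\cdot,\cdot\rangle$ has matrix $\left(\begin{smallmatrix}1/2&1\\1&7/2\end{smallmatrix}\right)$. So $B_0$ is symmetric and positive definite. Put
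$$x_\pm=2U-Y\pm v,\qquad B_\pm=B_0+x_\pm x_\pm^T.$$
Since $x_\pm$ is orthogonal to $\mathbf 1$ and $Y$, we have $B_\pm\mathbf 1=\mathbf 1$ and $B_\pm Y=U$. Define $Q_\pm$ by (11), with a common $\rho$.

Let $O$ be the orthogonal reflection that negates $v$. It fixes $\mathbf 1$, $Y$ and $U$, commutes with $D=\operatorname{diag}(U)$, and conjugates $Q_+$ to $Q_-$. In particular, the two processes have the same function $L$, and so they are normalized by the same factor.

On a caterpillar with unit pendant edges, the expected product of the letters at any $k$ taxa is
$$e^{-k\rho}\,\big\langle\mathbf 1,\;De^{\tau_1Q_\pm}D\cdots e^{\tau_{k-1}Q_\pm}D\mathbf 1\big\rangle,$$
where the $\tau_i\ge0$ are the distances between successive points of attachment. Conjugating by $O$ shows that this does not depend on the sign. These moments determine the joint distribution.

On the 3-taxon tree with edges of length 2, the expected product of the three letters is $e^{-6\rho}$ times the mean of the cubes of the entries of $B_\pm U$. Now $B_\pm U=V\pm12v$, where $V$ is a combination of $Y$ and $U$ that does not depend on the sign. The vector $V$ is constant on the support of $v$. Since $\sum_zv_z=0$ and $\sum_zv_z^3\ne0$, the two means differ. ∎

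## 8. Open problems

The bounds obtained here establish that a threshold exists, but they are far larger than the trees met in practice. For $M$ hidden states, the true path length lies between $c\sqrt M$ and $20M^6$, and we do not know the correct exponent. Particular models can need very few taxa, as [1] shows. It would be useful to have small thresholds, valid at all parameter values, for the standard covarion and profile mixture models. We also do not know whether the long path in Theorem 3(b) can be replaced by a large number of taxa, as it can in Theorem 3(a).

Some models with finitely many parameters are defined by integrals that have no closed form. Examples are continuous lognormal rates, and continuous mixtures of rate matrices that do not commute. Their discretizations are covered by Theorem 2, but we have not shown that the continuous versions are tame.

Finally, we have assumed reversibility and a single set of edge lengths. Together these make the probability of agreement a monotone function of distance, on which all our arguments rest. When classes have their own edge lengths, a mixture on one tree can imitate another tree [8], so an extension in that direction may have to exclude some parameters; see [9] for the geometry of such mixtures. Whether Theorem 2 has an analog for stationary processes that are not reversible remains open.
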